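# Which Interventions Can Succeed? The Expressive Power of Control and Bribery in Stable Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller of a matching market with strict, possibly incomplete preference lists may perform any subset of $k$ prescribed operations. We ask which families of subsets can be the successful ones, and whether the market can be replaced by a small market with the same family.

In Stable Roommates, *every* family occurs if the operations delete acceptable pairs, swap adjacent entries, or reorder lists. This holds for the goals of matching an agent, matching a pair, and obtaining a stable or a perfect stable matching. Markets of size $O(k^2 2^k)$ suffice, and most families need size $\Omega(2^k/k)$.

In Stable Marriage, for the goals of matching an agent or a pair, each of the five standard actions yields doubly exponentially many families. For these goals, control by adding agents has no polynomial kernel in the number of addable agents unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

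We also prove two limits on matching an agent by adding agents. In Stable Marriage, the graphs whose edges can be the successful sets of size at most two are exactly the cographs. With globally ranked pairs, every market can be reduced to size $O(k^2)$.

## 1 Introduction

In Stable Roommates, every agent strictly ranks the agents it finds acceptable. A matching is *stable* if no two mutually acceptable agents would both rather be together than keep what the matching gives them. Stable Marriage is the case where the agents are men and women and every acceptable pair has one of each. In that case a stable matching always exists [10].

Boehmer et al. [5] studied how an outside party can steer a marriage market by changing it slightly. Chen and Schlotter [6] completed the classification of these problems as polynomial or NP-complete, for five actions and six goals, in both settings. This tells us how hard it is to find a successful intervention. It does not tell us what the collection of successful interventions can look like.

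**Example 1.1.** A tennis club forms mixed doubles teams and may invite any of four men $1,2,3,4$. Each of them prefers Vera to Wanda, and there are no other players. Then Wanda gets a partner exactly when at least two guests are invited.

Could a club have members and preferences such that, among invitations of at most two guests, exactly $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$ give Wanda a partner? We will see that no club of any size does. Now let each guest have a twin, and allow four invitations. Then some club makes exactly the three corresponding sets of four guests succeed. The same is true for any other pattern of pairs.

*Actions and goals.* We use the actions of [5,6]. The control actions add an agent ($\mathsf{AddAg}$), delete an agent ($\mathsf{DelAg}$), or delete an acceptable pair ($\mathsf{DelAcc}$). The bribery actions exchange two adjacent entries of a list ($\mathsf{Swap}$) or permute a list ($\mathsf{Reorder}$). We consider four of the goals in [6]: some stable matching covers a given agent ($\mathsf{MA}$), some stable matching contains a given pair ($\mathsf{MP}$), a stable matching exists ($\exists\mathsf{SM}$), or a perfect stable matching exists ($\exists\mathsf{PSM}$).

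*Our question.* An instance of control by adding agents comes with a *menu* of $k$ possible operations, one for each addable agent. We give the other actions such a menu too. The subsets of the menu that achieve the goal form the *success family*. Which success families occur? If $k$ is small and the market is huge, is there a market of size polynomial in $k$ with the same success family?

There are reasons to expect one. Each added agent starts only a single chain of rejections. Moreover, the way the *maximum* matching size responds to changes among $k$ vertices can be stored in a randomized sketch of size polynomial in $k$ [2].

**Our contributions.** Stable matchings turn out to behave differently; see Table 1.

1. In Stable Roommates, every family of subsets is a success family, for $\mathsf{DelAcc}$, $\mathsf{Swap}$ and $\mathsf{Reorder}$ and each of our four goals (Theorem 4.1).
2. In Stable Marriage, for all five actions and the goals $\mathsf{MA}$ and $\mathsf{MP}$, every family of equal-sized sets is the family of solutions within a budget, once each element is represented by two operations (Theorem 5.1).
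3. For these two goals, control by adding agents in Stable Marriage has no polynomial kernel in $k$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Theorem 5.2).
4. For $\mathsf{AddAg}$ and $\mathsf{MA}$, the doubling in item 2 cannot be dropped (Theorem 5.3), and globally ranked pairs allow a kernel of size $O(k^2)$ (Theorem 5.4).

**Table 1.** Success families of menus with $k$ operations. The last column gives the worst-case size of the smallest market with a given success family.

| Setting | Actions | Goals | Number of families | Market size |
|---|---|---|---|---|
| Roommates | $\mathsf{DelAcc}$, $\mathsf{Swap}$, $\mathsf{Reorder}$ | all four | $2^{2^k}$ | $\Omega(2^k/k)$ and $O(k^22^k)$ |
| Marriage, $k$ even | all five | $\mathsf{MA}$, $\mathsf{MP}$ | $2^{\Omega(2^{k/2}/\sqrt k)}$ | $\Omega(2^{k/2}/k^{3/2})$ |
| Globally ranked pairs | $\mathsf{AddAg}$ | $\mathsf{MA}$ | $2^{O(k^2\log k)}$ | $O(k^2)$ |

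The main tool is a *switch*, built from cyclic preferences. Two additional agents make it redirect arbitrarily many rejection chains from one submarket to another. Nested switches implement a decision tree.

*Outline.* Section 2 gives the definitions and Section 3 builds the switch. Sections 4 and 5 apply it to roommates and to marriage, and Section 6 lists open questions. Results marked ($\star$) are proved in the appendix.

**Related work.** Control in the roommates setting is also studied by Bérczi et al. [3]. The hardness results in [3,5,6] concern finding a cheap intervention. We know of no earlier bounds on the number of success families.

The correspondence between stable matchings and networks of gates without fan-out is due to Mayr and Subramanian [12,17] and was developed by Feder [8]. Our Lemma 3.1 is a version of it. Simulations of circuits normally supply as many copies of each input as they need, whereas a menu supplies each input only once.

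Gál and Robere [9] proved that an *acyclic* comparator circuit on $k$ lines is equivalent to one with at most $\binom k2$ gates. Theorem 5.4 is an algorithmic adaptation of their bound. Our main results show that no polynomial bound survives once cycles are allowed. That feedback can save gates in monotone circuits was observed by Rivest [14].

Razborov [13] and Robere and Zuiddam [15] showed that every function of $k$ bits needs only $O(k)$ comparator-circuit inputs per copy, *amortized* over many copies. Remark 3.5 compares this with our construction. The proof of Theorem 5.3 uses potential functions in the spirit of their submodular measures.

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. The *weight* $|x|$ of a 0/1 vector $x$ is its number of ones. The symbols $\wedge$, $\vee$ and $\le$ act coordinatewise.

### 2.1 Model

Acceptability is symmetric, and lists are strict and may be incomplete. An acceptable pair *blocks* a matching if each of its agents is unmatched or prefers the other to its partner. A matching is stable if no pair blocks it. The *size* of an instance is its number of agents plus its number of acceptable pairs, including those of addable agents. A set inside a preference list stands for its elements in some fixed order.

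We use three standard facts.

- **(F1)** All stable matchings of a roommates instance cover the same agents [11, Theorem 4.5.2].
- **(F2)** Adding a woman to a marriage instance makes no other woman better off in the woman-optimal stable matching [16, Theorem 2.25]. By (F1), it cannot get an unmatched woman matched.
- **(F3)** If two agents rank each other first, then the stable matchings are exactly those of the remaining instance, extended by this pair. This is immediate from the definition.

### 2.2 Problem definitions

A *menu* for an action is a list of $k\ge1$ distinct operations of that type. Bribery operations in a menu act on distinct agents and must be admissible in the sense of [6]. For $\mathsf{MP}$, this means that they avoid the designated pair. For $\mathsf{MA}$, they avoid the designated agent and everyone on its list.

A set $S\subseteq[k]$ is *successful* if the goal holds after the operations indexed by $S$ are performed. The successful sets form the *success family*. The problem CSM-$\mathsf{AddAg}$-$\mathcal G$ of [6] asks whether a marriage instance with a menu of addable agents has a successful set of size at most a given budget $\ell$, for the goal $\mathcal G$.

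An instance of size $s$, with its menu and goal, can be written in $O(s\log s)$ bits. This gives the following.

**Observation 2.1.** *Instances of size at most $s$ have at most $2^{O(s\log s)}$ different success families.*

## 3 Networks of sorters

A *sorter* of width $d$ has $d$ incoming wires and $d$ outgoing wires $s_1,\dots,s_d$. It is *satisfied* by an assignment of bits if, whenever it receives $t$ ones, exactly $s_1,\dots,s_t$ carry a one. A sorter of width two is a *comparator*, and it returns the OR and the AND of its inputs. A sorter of width one passes a bit on unchanged.

A *network* of width $n$ consists of sorters and wires. Every wire joins two different sorters, or is one of $n$ *inputs* entering a sorter, or is one of $n$ *outputs* leaving a sorter. Directed cycles are allowed. One output is called the *result*. The *size* of a network is the sum of the squared widths of its sorters.

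A *state* for $x\in\{0,1\}^n$ assigns bits to the wires, agrees with $x$ on the inputs, and satisfies all sorters. A state always exists: start with zero on all non-input wires and keep re-evaluating sorters, which only increases values. Every sorter conserves the number of ones, so the outputs of a state carry exactly $|x|$ ones.

**Turning a network into a market.** Given a network $N$, create a man $m_e$ for each wire $e$, and women $g^1,\dots,g^d$ for each sorter $g$ of width $d$. The women of $g$ all have the same list:
$$g^i:\quad \{m_e : e\text{ enters }g\}\succ m_{s_d}\succ\dots\succ m_{s_1}.$$
Man $m_e$ first ranks the women of the sorter that $e$ leaves, then those of the sorter that $e$ enters, each group by increasing index. Let $I(N,x)$ be this marriage instance without the men of the inputs on which $x$ is zero. Its size is linear in the size of $N$.

**Lemma 3.1.** *Fix a state for $x$, and call the men of the outputs with value one* free.

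(i) *$I(N,x)$ has a stable matching $M$ whose unmatched agents are exactly the free men.*

(ii) *Add new agents, and new acceptable pairs among output men and new agents, with every output man ranking his new partners last. Let $M'$ be a stable matching of the* residual instance, *induced by the free men and the new agents. Then $M\cup M'$ is stable.*

*Proof.* Assign each present man whose wire has value zero to the sorter that his wire leaves. Assign each man whose wire has value one to the sorter that it enters, if there is one. A sorter $g$ receiving $t$ ones gets $t$ incoming men and the men of $s_{t+1},\dots,s_d$. Match these $d$ men, from best to worst, with $g^1,\dots,g^d$.

Consider an acceptable pair $\{m_e,g^i\}$. If $m_e$ is assigned to $g$, the pair does not block, by the order in which we matched. Otherwise there are two cases.

- Wire $e$ enters $g$ and has value zero. Then $m_e$ prefers his partner to $g^i$.
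- Wire $e$ is one of $s_1,\dots,s_t$. Then $g^i$ prefers her partner to $m_e$.

This proves (i). In (ii), old pairs still do not block. A new pair containing a non-free output man does not block, since he prefers his partner. All other new pairs lie in the residual instance. ∎

By (i) and (F1), all states for $x$ have the same outputs. We write $N(x)$ for the result. Hence, *to evaluate a network it suffices to exhibit one state*.

**Switching between networks.** The next lemma sends an entire input vector to one of several networks, according to its weight.

**Lemma 3.2.** *Let $N_0,\dots,N_m$ be networks of width $n$, where $m\ge1$, and let $r\ge0$ satisfy $r+2m\le n$. By adding sorters of total size $O(m^2n^2)$, one obtains a network of width $n$ that has, among its outputs, wires $z_0,\dots,z_m$ with the following properties.*

(a) *Suppose $|x|=r+2j$ with $0\le j\le m$, or $j=0$ and $|x|\le r$. Then $z_i=1$ for $i<j$, $z_j=N_j(x)$, and $z_i=0$ for $i>j$.*

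(b) *For every $x$ there is some $x'\le x$ with $z_m=N_m(x')$.*

*Proof.* **Construction.** Let $x^0$ be the vector of input wires. For $i=0,\dots,m-1$, take a vector $p^i$ of $n$ *probe* wires. Use $n$ comparators to form $x^i\vee p^i$ and $x^{i+1}=x^i\wedge p^i$, and feed $x^i\vee p^i$ to $N_i$. Feed $x^m$ to $N_m$. Let $z_i$ be the result of $N_i$.

The other $(m+1)(n-1)$ outputs of $N_0,\dots,N_m$ enter a single sorter $T$, with outgoing wires $s_1,s_2,\dots$. Close the cycles by setting
$$p^i_q=s_{\,r+i(n+1)+q}\qquad(0\le i<m,\ q\in[n]).$$
These indices are distinct. The largest is $r+m(n+1)-1$, which is at most $(m+1)(n-1)$ because $r+2m\le n$. The remaining wires of $T$ are outputs.

**Correctness.** For (a), set $p^i$ to all ones for $i<j$ and to all zeros for $i\ge j$. Then $N_i$ receives all ones for $i<j$, receives $x$ for $i=j$, and receives all zeros for $i>j$. Choose a state of each $N_i$ for its input. By conservation, the $z_i$ are as claimed, and $T$ receives
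$$t=j(n-1)+|x|-N_j(x)$$
ones. It remains to check that $T$ returns the probe values that we chose.

If $|x|=r+2j$, then $t$ equals $r+j(n+1)-1$ or $r+j(n+1)$. Probes with $i<j$ have index at most $r+j(n+1)-1$, so they get the value one. Probes with $i\ge j$ have index at least $r+j(n+1)+1$, so they get zero. If $j=0$ and $|x|\le r$, then $t\le r$ and all probes get zero. In both cases we have a state.

Part (b) holds because $x^m\le x$ in every state. ∎

The probes sustain themselves, because the ones they inject are counted again by $T$. Only the results escape this count, and the gap of two between consecutive weights makes up for them.

**Selecting a network.** Call a network *$\lambda$-tight* if its result is zero on all inputs of weight less than $\lambda$.

**Lemma 3.3.** *Let $Y\subseteq\{0,1\}^h$ be a nonempty set of vectors of weight $j$. For each $y\in Y$, let $N_y$ be a $\lambda$-tight network of width $d$, where $1\le\lambda\le d$. In polynomial time, by adding sorters of total size $O(|Y|(d+h)^2)$, one can build a network $N$ with inputs $x\in\{0,1\}^d$ and $u,v\in\{0,1\}^h$ such that, whenever $|x|+|u|+|v|\le\lambda+2j$,*
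$$N(x,u,v)=1\iff u=v\in Y\text{ and }N_u(x)=1. \tag{1}$$

*Proof.* Note that (1) makes $N$ a $(\lambda+2j)$-tight network. We use induction on $h$. For $h=0$, take the only given network.

For $h\ge1$, let $x'$ consist of all inputs except $u_h$ and $v_h$, and put $r=\lambda+2j-2$. We only have to consider inputs with
$$|x'|+u_h+v_h\le r+2.$$
Let $Y_b=\{y':(y',b)\in Y\}$ for $b\in\{0,1\}$. Induction gives networks $A$ for $Y_1$ and $B$ for $Y_0$, whenever these sets are nonempty. Network $A$ satisfies its version of (1) for $|x'|\le r$. Network $B$ satisfies its version for $|x'|\le r+2$, and it is $(r+2)$-tight.

If $Y_0=\emptyset$, use the result $A(x')\wedge u_h\wedge v_h$. If $Y_1=\emptyset$, use the result $B(x')$. This is correct because $B(x')=1$ forces $u_h=v_h=0$. Here and below, unused wires are passed on as outputs.

Otherwise $1\le j\le h-1$, so $r\ge0$ and $r+2\le d+2(h-1)$. Apply Lemma 3.2 with $m=1$, $N_0=A$, $N_1=B$ and input $x'$. With three more comparators, form the result
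$$N=(z_0\wedge u_h\wedge v_h)\vee z_1 .$$
We check (1) in three cases.

- If $u_h=v_h=1$, then $|x'|\le r$, and (a) gives $N=A(x')$, as required.
- If $u_h=v_h=0$ and $|x'|=r+2$, then (a) gives $N=B(x')$, as required.
- Otherwise $u_h\wedge v_h=0$ and $|x'|\le r+1$. By (b) and the tightness of $B$, we get $N=z_1=0$. The right side of (1) is false too, since it would require $u_h=v_h=0$ and $|x'|\ge r+2$.

The recursion has $|Y|-1$ branching steps, each adding size $O((d+h)^2)$. It has at most $h|Y|$ other steps, each adding constant size. ∎

**Corollary 3.4.** *Let $f:\{0,1\}^h\to\{0,1\}$ with $h\ge1$, and let $0\le j\le h$. There is a network $N^f_j$ of width $2h+2$ and size $O(h^2\binom hj)$ such that, whenever $|u|+|v|\le2j$,*
$$N^f_j(1,0,u,v)=1\iff u=v,\ |u|=j\text{ and }f(u)=1.$$

*Proof.* Apply Lemma 3.3 to all vectors of weight $j$, with $d=2$ and $\lambda=1$. Let $N_y$ return its first input if $f(y)=1$, and its second input otherwise. ∎

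*Remark 3.5.* A *catalytic* comparator circuit [15] may take arbitrary functions as additional inputs, provided that it also outputs them. Fixing a state for each input and cutting all internal wires turns a network into such a circuit. Apply Corollary 3.4 to the vectors $(y,\neg y)$, which all have the same weight. It follows that a *single* copy of any Boolean function has a catalytic comparator circuit whose other inputs are two copies of each literal and two constants.

## 4 Control and bribery in Stable Roommates

We now prove our main result. One instance serves all three actions and all four goals.

**Theorem 4.1.** *Let the action be $\mathsf{DelAcc}$, $\mathsf{Swap}$ or $\mathsf{Reorder}$, and let the goal be $\mathsf{MA}$, $\mathsf{MP}$, $\exists\mathsf{SM}$ or $\exists\mathsf{PSM}$. Every family $\mathcal F\subseteq2^{[k]}$ is the success family of a Stable Roommates instance of size $O(k^22^k)$ with a menu of $k$ operations. All but a vanishing fraction of the families require size $\Omega(2^k/k)$.*

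*Proof.* The lower bound follows from Observation 2.1, since there are $2^{2^k}$ families. For the upper bound, let $f$ be the indicator function of $\mathcal F$.

**Construction.** Apply Lemma 3.2 to $N^f_0,\dots,N^f_k$ with $n=2k+2$ and $r=1$, obtaining a network $N$. Take the market of $N$, keeping the man of the first input and omitting the man of the second. Let $Z$ be the men of $z_0,\dots,z_k$, and let $Z'$ be the other output men.

Add agents $a,b,b'$. Append $Z'\succ a$ to the list of each man in $Z$, and append $Z$ to the list of each man in $Z'$. Set
$$a:\ Z\succ b\succ b',\qquad b:\ b'\succ a,\qquad b':\ a\succ b.$$

For $i\in[k]$, let $m_i$ and $m_i'$ be the men of the inputs $u_i$ and $v_i$. Add agents
$$c_i:\ m_i\succ d_i,\qquad d_i:\ c_i\succ m_i'.$$
Put $c_i$ first in the list of $m_i$, and $d_i$ first in the list of $m_i'$.

The $i$-th operation deletes the pair $\{c_i,m_i\}$ or, for the bribery actions, reverses the list of $c_i$. The designated agent is $b$ and the designated pair is $\{b,b'\}$, so all operations are admissible. The size is $O(k^22^k+k^4)=O(k^22^k)$.

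**Correctness.** Perform the operations in a set $S$ with indicator vector $y$, and let $j=|S|$. For $i\notin S$, fact (F3) removes first $\{c_i,m_i\}$ and then $\{d_i,m_i'\}$. For $i\in S$, it removes $\{c_i,d_i\}$ and leaves both input men. What remains is $I(N,(1,0,y,y))$, extended as in Lemma 3.1(ii). Let $J$ be this instance without $b$ and $b'$.

The input has weight $2j+1$. By Lemma 3.2(a) and Corollary 3.4, exactly $j+f(y)$ men of $Z$ are free. By conservation, exactly $j+1-f(y)$ men of $Z'$ are free. The residual instance of $J$ is complete bipartite. One side consists of the free men of $Z$, and the other consists of the free men of $Z'$ together with $a$.

Suppose $S\in\mathcal F$. Both sides have $j+1$ agents, so a stable matching of the residual instance is perfect. By Lemma 3.1, $J$ has a perfect stable matching. It stays stable when $\{b,b'\}$ is added, because $a$ prefers its partner to both $b$ and $b'$. Thus all four goals hold.

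Suppose $S\notin\mathcal F$. A stable matching of the residual instance leaves a free man of $Z'$ unmatched. It therefore leaves $a$ unmatched, since a partner of $a$ would block with that man. By Lemma 3.1 and (F1), no stable matching of $J$ covers $a$.

Consequently, no stable matching of the whole instance matches $a$ into $Z$, as its restriction to $J$ would be stable. Any other matching leaves one of $a,b,b'$ unmatched, and that agent blocks with the member of the triple who ranks it highest within the triple. So no stable matching exists, and all four goals fail. ∎

## 5 Control and bribery in Stable Marriage

**Matching an agent or a pair.** The last construction left the bipartite setting in two places: to release two men with one operation, and to combine the results for different weights. Neither is needed if we use two operations per element and prescribe only sets of one size.

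**Theorem 5.1.** *Take any of the five actions and the goal $\mathsf{MA}$ or $\mathsf{MP}$. For every family $\mathcal F$ of $j$-element subsets of $[h]$, there is a Stable Marriage instance of size $O(h^2\binom hj)$ with a menu $o_1,o_1',\dots,o_h,o_h'$ whose successful sets of size at most $2j$ are exactly*
$$\{o_i,o_i':i\in S\},\qquad S\in\mathcal F.$$
*Consequently, for even $k$, menus of $k$ operations have $2^{\Omega(2^{k/2}/\sqrt k)}$ different success families. Some of these require size $\Omega(2^{k/2}/k^{3/2})$, even in Stable Roommates.*

*Proof.* Let $f$ be the indicator function of $\mathcal F$, and take the market of $N^f_j$ with its first two inputs fixed to $1$ and $0$. Append a new woman $w^*$ to the list of the result man $m^*$. She finds only him acceptable. We designate $w^*$ or the pair $\{m^*,w^*\}$. By Lemma 3.1 and (F1), either goal holds exactly when the result is one.

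For $\mathsf{AddAg}$, make the men of the inputs $u_i$ and $v_i$ addable. Corollary 3.4 gives the claim.

For the other actions, we use a gadget from [5], also described in [6]. For each of these $2h$ men $m$, add a woman $c$ at the top of his list and a man $d$, with lists $c:m\succ d$ and $d:c$. By (F3), $m$ is effectively absent. Deleting $c$, deleting $\{c,m\}$, or reversing the list of $c$ releases him. These operations are admissible.

Finally, take $h=k/2$ and $j=\lfloor h/2\rfloor$. There are $2^{\binom hj}$ choices of $\mathcal F$, and Observation 2.1 gives the size bound. ∎

**Ruling out polynomial kernels.** A kernel has to preserve only the answer to the decision problem, so counting does not rule one out. For this we use Lemma 3.3 to select among many instances.

**Theorem 5.2.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, neither CSM-$\mathsf{AddAg}$-$\mathsf{MA}$ nor CSM-$\mathsf{AddAg}$-$\mathsf{MP}$ has a polynomial kernel when parameterized by the number of addable agents.*

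*Proof.* By Bodlaender et al. [4], it suffices to give an OR-cross-composition from Clique. That is, we combine $t$ instances in polynomial time into one that is positive exactly when some input instance is positive. Its parameter must be polynomial in the largest input size plus $\log t$. As the framework permits, we assume that all graphs have $\nu$ vertices and $\mu$ edges and ask for the same clique size $\kappa$, with $2\le\kappa\le\nu$ and $\binom\kappa2\le\mu$. Put $\lambda=\kappa+\binom\kappa2$.

**Construction.** For each graph we build an acyclic network of width $\nu+\mu$, following the Clique reductions in [5,6]. It has one line of wires for each vertex and one for each edge. For each edge and each of its endpoints in turn, apply a comparator to their two lines. The OR continues on the vertex line and the AND continues on the edge line. Finally, sort the edge lines and take output number $\binom\kappa2$ as the result.

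Let $j=\lceil\log_2t\rceil$, and index the $t$ networks by distinct vectors of weight $j$ in $\{0,1\}^{2j}$. We show below that they are $\lambda$-tight, so Lemma 3.3 combines them. Take the market of the combined network, make all input men addable, and attach $w^*$ as in Theorem 5.1. The budget is $\lambda+2j$, and there are $\nu+\mu+4j$ addable agents.

**Correctness.** Consider the network of one graph on an input $x$. Let $P$ be the set of edges whose lines carry a one just before the final sorter, and let $V(P)$ be their endpoints. Values on vertex lines never decrease, so all lines of $V(P)$ end with a one. By conservation, $|x|\ge|P|+|V(P)|$.

If the result is one, then $|P|\ge\binom\kappa2$, and hence $|V(P)|\ge\kappa$. Thus $|x|\ge\lambda$, and equality forces $P$ to be the edge set of a $\kappa$-clique. Conversely, the vertices and edges of a $\kappa$-clique give an input of weight $\lambda$ with result one.

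So each network is $\lambda$-tight. By (1), the goal can be achieved within the budget exactly when one of the graphs has a $\kappa$-clique. ∎

**Adding two agents.** Without doubling, marriage markets are restricted already for sets of size two. A *cograph* is a graph with no induced path on four vertices.

**Theorem 5.3 ($\star$).** *Let $H$ be a graph. There is a Stable Marriage instance with addable agents $V(H)$ and goal $\mathsf{MA}$ whose successful sets of size at most two are exactly the edges of $H$ if and only if $H$ is a cograph.*

**Compressing globally ranked markets.** An instance is *globally ranked* if all lists agree with one linear order of the acceptable pairs [1], here including the pairs of addable agents. The market of an acyclic network is globally ranked: order the sorters topologically, and the pairs at each sorter lexicographically. Thus the case $t=1$ above shows that CSM-$\mathsf{AddAg}$-$\mathsf{MA}$ stays NP-hard on such instances. They can nevertheless be compressed.

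**Theorem 5.4 ($\star$).** *Given a globally ranked Stable Roommates instance with $k$ addable agents and goal $\mathsf{MA}$, one can compute in polynomial time a globally ranked instance of size $O(k^2)$ with the same success family. If the input is a marriage instance, so is the output.*

## 6 Conclusion

For deleting acceptability and for bribery in Stable Roommates, and for our four goals, the outcomes of all but one of the $2^k$ interventions do not determine the outcome of the last. In Stable Marriage, the response to $k$ operations can still require exponentially many bits to describe. For matching an agent by adding agents, this depends on cyclic preferences, although NP-hardness does not.

We leave three questions open. First, does every family occur for $\mathsf{DelAcc}$ in Stable Marriage, or for $\mathsf{AddAg}$ in Stable Roommates? Second, describing a success family for $\mathsf{AddAg}$ and $\mathsf{MA}$ takes between $\Omega(2^{k/2}/\sqrt k)$ and $2^k$ bits in the worst case. What is the right exponent? Third, which families occur for the two goals of [6] that we have not treated, stabilizing a given matching and making it the unique stable matching?

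## References

1. Abraham, D.J., Levavi, A., Manlove, D.F., O'Malley, G.: The stable roommates problem with globally ranked pairs. Internet Mathematics 5(4) (2008)
2. Assadi, S., Khanna, S., Li, Y., Tannen, V.: Dynamic sketching for graph optimization problems with applications to cut-preserving sketches. In: Proc. FSTTCS (2015)
3. Bérczi, K., Csáji, G., Király, T.: Manipulating the outcome of stable marriage and roommates problems. Games and Economic Behavior 147 (2024)
4. Bodlaender, H.L., Jansen, B.M.P., Kratsch, S.: Kernelization lower bounds by cross-composition. SIAM Journal on Discrete Mathematics 28(1) (2014)
5. Boehmer, N., Bredereck, R., Heeger, K., Niedermeier, R.: Bribery and control in stable marriage. Journal of Artificial Intelligence Research 71 (2021)
6. Chen, J., Schlotter, I.: Control and bribery in Stable Marriage and Stable Roommates: A complete complexity landscape. arXiv preprint (2025)
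7. Corneil, D.G., Lerchs, H., Stewart Burlingham, L.: Complement reducible graphs. Discrete Applied Mathematics 3 (1981)
8. Feder, T.: A new fixed point approach for stable networks and stable marriages. Journal of Computer and System Sciences 45 (1992)
9. Gál, A., Robere, R.: Lower bounds for (non-monotone) comparator circuits. In: Proc. ITCS (2020)
10. Gale, D., Shapley, L.S.: College admissions and the stability of marriage. American Mathematical Monthly 69 (1962)
11. Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)
12. Mayr, E.W., Subramanian, A.: The complexity of circuit value and network stability. Journal of Computer and System Sciences 44 (1992)
13. Razborov, A.A.: On submodular complexity measures. In: Boolean Function Complexity. Cambridge University Press (1992)
14. Rivest, R.L.: The necessity of feedback in minimal monotone combinational circuits. IEEE Transactions on Computers 26 (1977)
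15. Robere, R., Zuiddam, J.: Amortized circuit complexity, formal complexity measures, and catalytic algorithms. In: Proc. FOCS (2021)
16. Roth, A.E., Sotomayor, M.: Two-Sided Matching. Cambridge University Press (1990)
17. Subramanian, A.: A new approach to stable matching problems. SIAM Journal on Computing 23 (1994)

## A Additional material for Section 5

### A.1 Proof of Theorem 5.3

**Every cograph occurs.** Cographs are the graphs built from single vertices by disjoint unions and joins [7]. Along this construction, we build an acyclic network with two marked outputs. Output $\sigma$ says that some vertex is chosen, and output $\eta$ says that the chosen set contains an edge.

For a single vertex, $\sigma$ is its input and $\eta$ is an input fixed to zero. For a union or a join, one comparator gives $\sigma=\sigma_1\vee\sigma_2$ and $\sigma_1\wedge\sigma_2$. Put $\eta=\eta_1\vee\eta_2$ for a union, and $\eta=\eta_1\vee\eta_2\vee(\sigma_1\wedge\sigma_2)$ for a join. Take the final $\eta$ as the result, and attach $w^*$ as in Theorem 5.1.

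**No other graph occurs.** Suppose that addable agents $1,2,3,4$ induce the path with edges $12,23,34$. Discard all other addable agents. By symmetry, let the designated agent be a woman $w^*$. Each of $1,2,3,4$ turns some unsuccessful singleton into a successful pair, so all four are men by (F2).

Let $D=\{12,13,14,23,24,34\}$. For each $X\in D$, fix a stable matching $M_X$ of the instance with $X$ added. We work with vectors in $\{0,1\}^D$. Let $x_i$ indicate the pairs containing $i$, and let $f$ indicate $\{12,23,34\}$. Introduce a formal symbol $\langle t\rangle$ for each vector $t$, and define
$$\Delta(a,b)=\langle a\vee b\rangle+\langle a\wedge b\rangle-\langle a\rangle-\langle b\rangle,$$
$$\Gamma=\langle f\rangle+\langle \mathbf 1-f\rangle+\langle\mathbf 1\rangle+\langle\mathbf 0\rangle-\sum_{i=1}^4\langle x_i\rangle .$$
For distinct $X,Y\in D$, a *move on $\{X,Y\}$* is a term $\Delta(t+e_X,t+e_Y)$, where $t_X=t_Y=0$ and $e_X,e_Y$ are unit vectors.

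**Claim A.1.** *$\Gamma$ is a sum of moves.*

*Proof.* For an acceptable pair $\{m,w\}$, define vectors $a$ and $b$ as follows.

- $a_X=1$ if $m$ is present and has no partner in $M_X$ whom he prefers to $w$.
- $b_X=1$ if $w$ has a partner in $M_X$ whom she prefers to $m$.

By stability, $(a_X,b_X)=(1,0)$ exactly when $\{m,w\}\in M_X$. Hence $a\wedge b$ says that $m$ is present and has no partner at least as good as $w$. Likewise, $a\vee b$ says that $w$ has a partner at least as good as $m$.

The sum of $\Delta(a,b)$ over all acceptable pairs therefore telescopes along every list. If there are $\alpha$ original men and $\beta$ women, it equals
$$\sum_m\langle m\text{ is present and unmatched}\rangle+\sum_w\langle w\text{ is matched}\rangle-\sum_i\langle x_i\rangle-\alpha\langle\mathbf 1\rangle-\beta\langle\mathbf 0\rangle .$$
The vector of $w^*$ is $f$. The other $\alpha+\beta+3$ vectors with positive sign add up to $\alpha+2-f_X$ in coordinate $X$. Sort them coordinatewise by comparators, which adds further terms $\Delta(a,b)$. They become $\alpha+1$ copies of $\mathbf 1$, one copy of $\mathbf 1-f$, and $\beta+1$ copies of $\mathbf 0$. So $\Gamma$ is a sum of terms $\Delta(a,b)$.

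It remains to split such a term into moves. Let $t^{ij}$ arise from $a\wedge b$ by switching on the first $i$ coordinates where $a>b$ and the first $j$ coordinates where $b>a$. The moves $\Delta(t^{i,j-1},t^{i-1,j})$, over all $i,j\ge1$, telescope to $\Delta(a,b)$. ◁

Fix such a sum. A function $\psi$ on vectors extends linearly to formal sums, and we call its value on a move the *gain* of that move. The gains add up to $\psi(\Gamma)$. We use three choices of $\psi$.

*Step 1.* Suppose that $X$ and $Y$ share an element and $f_X\ne f_Y$, and take $\psi(t)=t_Xt_Y$. Then $\psi(\Gamma)=1-1=0$. Moves on $\{X,Y\}$ gain one and all other moves gain zero, so no move on $\{X,Y\}$ occurs. This leaves moves on
$$\{12,23\},\ \{34,23\},\ \{13,14\},\ \{24,14\},\ \{12,34\},\ \{13,24\},\ \{14,23\}.$$

*Step 2.* Write $\delta=t_{12}-t_{34}$ and $\delta'=t_{13}-t_{24}$, and take
$$\psi(t)=t_{23}(t_{12}+t_{34})+t_{14}(t_{13}+t_{24})+\delta\delta'(t_{14}-t_{23}).$$
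This has value $2$ on each $x_i$, and values $2,2,4,0$ on $f,\mathbf 1-f,\mathbf 1,\mathbf 0$. Hence $\psi(\Gamma)=0$. The seven kinds of moves gain, in the order listed,
$$1-\delta',\quad 1+\delta',\quad 1+\delta,\quad 1-\delta,\quad 0,\quad 0,\quad 0.$$
These gains are nonnegative, so all that occur are zero. In particular, moves of the first two kinds have $\delta'\ne0$ on all four of their vectors, and moves of the next two kinds have $\delta\ne0$.

*Step 3.* Take
$$\psi(t)=\begin{cases}2|t_{23}-t_{12}|+2|t_{14}-t_{13}|-1&\text{if }\delta=\delta'=0,\\0&\text{otherwise.}\end{cases}$$
This is zero on each $x_i$ and $-1$ on each of $f,\mathbf 1-f,\mathbf 1,\mathbf 0$, so $\psi(\Gamma)=-4$. We show that no move in our sum has negative gain.

- Moves of the first four kinds gain zero, by Step 2.
- A move on $\{12,34\}$ gains zero if $\delta'\ne0$. If $\delta'=0$, its two negative vectors have $\delta\neq0$ and thus value zero. Its two positive vectors have $\delta=0$, agree in $t_{23}$, and differ in $t_{12}$. Their values add up to at least $2-2=0$.
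- Moves on $\{13,24\}$ are symmetric to the previous case.
- A move on $\{14,23\}$ gains zero. With the other coordinates fixed, $\psi$ is a function of $t_{23}$ plus a function of $t_{14}$.

This contradicts $\psi(\Gamma)=-4$. ∎

### A.2 Proof of Theorem 5.4

A global ranking can be found by topological sorting. By (F3), the unique stable matching arises by scanning the pairs in this order and matching a pair whenever both of its agents are available.

At each point of the scan, let $a_v$ indicate that $v$ is present and still unmatched, viewed as a function of the set of added agents. Scanning $\{u,v\}$ performs the update
$$(a_u,a_v)\leftarrow(a_u\wedge\neg a_v,\ a_v\wedge\neg a_u).$$
The designated agent $u^*$, an original agent, is matched exactly when its final function is zero.

**Construction.** We follow the scan and build an instance $J$, initially the $k$ addable agents with no pairs. New pairs go to the end of the global ranking of $J$. We maintain the following data.

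- Exactly $k$ agents of the input are *live*, initially the addable ones. All other agents have known constant functions.
- Each live agent $v$ has its own *representative* in $J$. After the scan of the current $J$, the function of the representative is $a_v$ or $\neg a_v$, and we record this *sign*. In the marriage case, the representative is on the same side as $v$ exactly when the sign is positive.
- A set $R$, initially empty, holds valid *exclusions*. An exclusion says that $a_u=i$ and $a_v=j$ never hold together, for distinct live agents $u,v$ and bits $i,j$. Thus $|R|\le4\binom k2$.

If we append a pair consisting of a representative and a new original agent, the new agent gets the negated function and can take over as representative. In the marriage case it is placed on the opposite side. To *refresh* $v$, do this once or twice so that the sign becomes positive.

When the scan reaches $\{u,v\}$, use the first case that applies, up to exchanging $u$ and $v$.

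1. Neither agent is live. Update the constants.
2. Only $v$ is live. If $a_u=0$, nothing changes. If $a_u=1$, the new functions are $(\neg a_v,0)$. Then $u$ becomes live in place of $v$, and takes over its representative and exclusions, negated.
3. $R$ excludes $a_u=a_v=1$. Nothing changes.
4. $R$ excludes $a_u=a_v=0$. The new functions are $(\neg a_v,\neg a_u)$. The two agents exchange their representatives and exclusions, negated.
5. Otherwise, refresh both agents and append the pair of their representatives to $J$. In the marriage case these lie on opposite sides. Update $R$ as described below.

At the end, if $u^*$ is live, refresh it and designate its representative. If its function is constant, designate a new isolated agent or a member of a new isolated pair, as appropriate.

**Correctness and size.** Each case maintains the functions of the representatives, so $J$ has the same success family. Cases 1–4 change neither $J$ nor $|R|$. We show that Case 5 lets us increase $|R|$ by one, adapting the potential argument of Gál and Robere [9].

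Write $\alpha=a_u$ and $\beta=\neg a_v$. The update replaces them by $\alpha'=\alpha\wedge\beta$ and $\beta'=\alpha\vee\beta$. Consider a condition $a_w=i$ on a third live agent.

- If it excludes $\alpha=1$ or $\beta=1$, then it excludes $\alpha'=1$. If it excludes both, it also excludes $\beta'=1$.
- If it excludes $\alpha=0$ or $\beta=0$, then it excludes $\beta'=0$. If it excludes both, it also excludes $\alpha'=0$.

So we can keep the number of exclusions that involve a third agent. Exclusions of $(\alpha,\beta)=(0,0)$ or $(1,1)$ remain valid for $(\alpha',\beta')$. Since Cases 3 and 4 did not apply, $R$ has no other exclusion between $u$ and $v$. We can now add a new one, because $(\alpha',\beta')=(1,0)$ is impossible.

Case 5 therefore occurs at most $4\binom k2$ times. Each occurrence adds at most four agents and five pairs, so $J$ has size $O(k^2)$. ∎
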